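# Minimax estimation of the optimal treatment value with continuous covariates, rough confounding, and weak overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax squared-error risk for estimating the optimal treatment value from $n$ independent observational units with covariates in $[0,1]^d$, a binary treatment, and a bounded outcome. The propensity, control regression, and treatment effect are unknown functions of Hölder smoothness $\alpha,\beta,\gamma>0$. The overlap floor is $0<\epsilon\le1/4$, and no margin condition is imposed. If the unknown covariate density is bounded above and below and has smoothness $(\max\{\alpha,\beta\}-1)_+$, the risk has order $\min\{1,\rho(L)/L\}^2$, where $L=\log(e+n\epsilon)$ and

$$
\rho(\ell)=\Big(\frac{\ell}{n\epsilon}\Big)^{\frac1{2+d/\gamma}}\vee\Big\{\Big(\frac{\ell}{n^2\epsilon}\Big)^{\frac1{2+d/\gamma+d/\beta}}\wedge\Big(\frac{\ell}{n^2\epsilon^{1+d/(\alpha+\beta)}}\Big)^{\frac1{2+d/\gamma+d/(\alpha+\beta)}}\Big\}.
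$$

The comparison constants do not depend on $n$ or $\epsilon$. In the same class, the minimax sup-norm error for the treatment effect has order $1\wedge\rho(L)$, and the minimax welfare regret has order $1\wedge\rho(1)$. For fixed overlap and a density that is only bounded above and below, we determine the minimax exponent for the value at all smoothness levels. It can be strictly smaller than under a smooth density.

## 1 Introduction

The optimal treatment value is the mean outcome obtained when everyone receives the treatment that is best for their covariates. For a covariate with $m$ categories, the paper that prompted this work [Source 2026, Theorem 1] proves the minimax risk $\min\{1,m/[n\epsilon\log(em)]\}$, uniformly in the overlap floor $\epsilon$. We study continuous covariates in the Hölder model used for heterogeneous effects by Kennedy et al. [2024].

Continuous covariates add a difficulty that is absent within a category. No two units share a covariate value, so every comparison of treated and control units retains some confounding. When the propensity and control regression are rough, the useful information lies in unusually close pairs. Weak overlap makes these pairs rarer and can also increase their bias.

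Theorem 1 gives the exact order of the risk, including its logarithmic factor and its dependence on overlap. It holds for all $\alpha,\beta,\gamma>0$, all $n$, and all $0<\epsilon\le1/4$. The covariate density must be bounded above and below and have smoothness $(\max\{\alpha,\beta\}-1)_+$. The last requirement is empty when $\alpha,\beta\le1$. The rate has three regimes, and confounding determines two of them.

Theorem 2 places the value beside two related problems in the same class. Its minimax root-mean-square error is, up to constants, the minimax sup-norm error for the treatment effect divided by $\log(e+n\epsilon)$. As $n\epsilon\to\infty$, this is of smaller order than the minimax regret of a learned treatment rule.

Theorem 3 removes the smoothness condition on the density. For fixed overlap it identifies the minimax exponent, with upper and lower bounds that agree up to an arbitrarily small power of $n$. In particular, the design condition in Theorem 1 cannot simply be dropped.

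The upper bound must make the confounding bias smaller than any pointwise estimator can afford. It uses matched pairs at many scales inside a polynomial of logarithmic degree, and limits how often the fine scales appear in each monomial. The lower bounds hide a treatment effect of size $t$ behind random nuisance functions. We arrange that the resulting mixture likelihood is a polynomial in $t$ with controlled size on the complex unit disk. Moment matching then applies to the mixtures themselves.

Sections 2 to 6 present related work, the model, the rates, the estimator, and open questions. The appendices contain all proofs.

## 2 Related work

**Optimal values.** Luedtke and van der Laan [2016] give asymptotic inference for the optimal value under conditions on nuisance estimation and on the loss of the estimated rule. Minimax results without a margin condition are available for categorical covariates [Source 2026] and for a Gaussian model with many weak signals [Koch et al. 2026]. Neither experiment has residual confounding between nearby covariate values.

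**Heterogeneous effects.** Kennedy et al. [2024] found the pointwise rate for the treatment effect, which at fixed overlap is $\rho(1)$. Liu and Neykov [2026] obtained the $L_2$ and sup-norm rates on certain design classes. Bonvini et al. [2023] studied level sets, whose loss at threshold zero is welfare regret. At fixed overlap, Theorem 2 agrees with these rates. Its new content is uniformity in $\epsilon$ for the present design class.

Gao and Han [2020] allow arbitrary propensities and smoothness at most one, and the middle term of $\rho$ has the form of one of their terms. Hou and Li [2026] prove the pointwise lower bound under a uniform design and find the pointwise exponent under a rough design. The exponent in Theorem 3 and the estimator for its upper bound are theirs. None of these lower bounds applies directly to the value, because an average over the covariate space can be much easier to estimate than its integrand.

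**Nonsmooth functionals.** Polynomial approximation and moment-matched priors for the $L_1$ norm are due to Lepski, Nemirovski and Spokoiny [1999] and Cai and Low [2011]. Han, Jiao and Mukherjee [2020] prove the white-noise rate $(n\log n)^{-\gamma/(2\gamma+1)}$ over Besov balls with finite integrability index, and leave the Hölder case open. In our experiment, Hölder smoothness permits a larger logarithmic gain than their formula gives.

**Methods.** Second-order projection statistics and random-sign nuisance priors come from Robins et al. [2008, 2009]. Pilot localization follows the discrete-functional literature, as in Source [2026]. Truncation by total level is a sparse-grid idea [Smolyak 1963]. Appendix B.3 uses a random design density to make a posterior depend on the observed design, a device we know from lower bounds for variance estimation [Aronow and Lopatto 2026].

## 3 Observational model and causal interpretation

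Fix $d\ge1$, $\alpha,\beta,\gamma>0$, and $B\ge2$. Unless stated otherwise, the constants $c,C$ and those implicit in $\asymp$ depend only on these five numbers.

For $s>0$, let $\|g\|_{(s)}$ be the maximum of two sets of quantities: the sup norms of the derivatives of order less than $s$, and the $(s-\lceil s\rceil+1)$-Hölder constants of the derivatives of order $\lceil s\rceil-1$. Put $\|g\|_{(0)}=\|g\|_\infty$.

### 3.1 Observed experiment and loss

**Assumption 1 (Sampling).** The units $O_i=(X_i,A_i,Y_i)\in[0,1]^d\times\{0,1\}\times[0,1]$, $i\le n$, are independent with common law $P$.

Write $f$ for the density of $X$, and set

$$\pi(x)=P(A=1\mid X=x),\qquad \mu_a(x)=\mathbb E[Y\mid X=x,A=a],\qquad \tau=\mu_1-\mu_0 .$$

**Assumption 2 (Overlap and smoothness).** We have $1/B\le f\le B$ and $\epsilon\le\pi\le1-\epsilon$. Each of $\|\pi\|_{(\alpha)}$, $\|\mu_0\|_{(\beta)}$, and $\|\tau\|_{(\gamma)}$ is at most $B$.

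**Assumption 3 (Design).** We have $\|f\|_{(\nu)}\le B$, where $\nu=(\max\{\alpha,\beta\}-1)_+$.

**Definition 1 (Observed classes).** The class $\mathcal D_\epsilon^{\rm rough}$ contains the laws satisfying Assumption 2. Its subclass $\mathcal D_\epsilon$ also satisfies Assumption 3.

**Definition 2 (Value and risks).** The value is $\Psi(P)=\mathbb E\max\{\mu_0(X),\mu_1(X)\}$. With suprema over $\mathcal D_\epsilon$ and infima over measurable procedures, define

$$\mathfrak R_{n,\epsilon}=\inf_{\widehat V}\sup_P\mathbb E(\widehat V-\Psi)^2,\qquad \mathfrak S_{n,\epsilon}=\inf_{\widehat\tau}\sup_P\mathbb E\|\widehat\tau-\tau\|_\infty^2,$$

$$\mathfrak W_{n,\epsilon}=\inf_{\widehat a}\sup_P\mathbb E\Big[\Psi-\int\mu_{\widehat a(x)}(x)f(x)\,dx\Big].$$

Here $\widehat a$ is a learned treatment rule. The risk $\mathfrak R^{\rm rough}_{n,\epsilon}$ is defined like $\mathfrak R_{n,\epsilon}$, with the supremum over $\mathcal D_\epsilon^{\rm rough}$.

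### 3.2 Causal interpretation and effect representation

**Proposition 1 (Identification).** Every law in $\mathcal D^{\rm rough}_\epsilon$ satisfies

$$\Psi(P)=\mathbb E\{Y+\tau(X)_+-A\tau(X)\}.\tag{1}$$

It has a potential-outcome completion with $Y=Y(A)$ and $Y(a)\perp A\mid X$ for each $a$. In every such completion, $\Psi(P)=\mathbb E\max_a\mathbb E[Y(a)\mid X]$.

All results for $\Psi$ therefore apply to the causal oracle value. Identity (1) lets us avoid estimating the rough function $\mu_0$.

## 4 Minimax rates and their regimes

Let $L=\log(e+n\epsilon)$. For $\ell\ge1$ put $\rho(\ell)=\max\{\rho_1,\min(\rho_2,\rho_3)\}$, where

$$
\rho_1=\Big(\frac{\ell}{n\epsilon}\Big)^{\frac1{2+d/\gamma}},\quad
\rho_2=\Big(\frac{\ell}{n^2\epsilon}\Big)^{\frac1{2+d/\gamma+d/\beta}},\quad
\rho_3=\Big(\frac{\ell}{n^2\epsilon^{1+d/(\alpha+\beta)}}\Big)^{\frac1{2+d/\gamma+d/(\alpha+\beta)}}.
$$

To interpret this formula, let $b(r)=r^\beta\min\{1,r^\alpha/\epsilon\}$. This is the confounding bias of pairs at distance $r$. Then $\rho=\rho(\ell)$ is the unique solution of

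$$n^2\epsilon\,\rho^{2+d/\gamma}\,\bar r(\rho)^d=\ell,\qquad \bar r(\rho)=\min\{n^{-1/d},b^{-1}(\rho)\}.\tag{2}$$

**Theorem 1 (Matched risk for the value).** There are constants $0<c\le C<\infty$ such that, for every choice of

- **(Sample size.)** an integer $n\ge1$, and
- **(Overlap.)** a floor $0<\epsilon\le1/4$,

the minimax risk over $\mathcal D_\epsilon$ satisfies

$$c\min\Big\{1,\frac{\rho(L)}{L}\Big\}^2\le\mathfrak R_{n,\epsilon}\le C\min\Big\{1,\frac{\rho(L)}{L}\Big\}^2 .$$

The lower bound already holds for uniform covariates and binary outcomes.

The term $\rho_1$ reflects the number of units in the rare arm. The term $\rho_3$ applies when confounding matters and both nuisance smoothness assumptions reduce it. The term $\rho_2$ applies when overlap is so weak that propensity smoothness no longer helps. Uniform consistency is possible exactly when $n\epsilon\to\infty$.

For fixed overlap and $n\ge2$, the root risk has order

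$$
\frac1{\log n}\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac{1}{1+d/(2\gamma)+d/(2\alpha+2\beta)}}\quad\text{if }\ \alpha+\beta<\frac{d\gamma}{2\gamma+d},
$$

and order $(\log n)^{-1}(\log n/n)^{\gamma/(2\gamma+d)}$ otherwise.

**Theorem 2 (Comparison with effect estimation and policy learning).** Over $\mathcal D_\epsilon$, uniformly in $n\ge1$ and $0<\epsilon\le1/4$,

$$\mathfrak S_{n,\epsilon}\asymp\min\{1,\rho(L)\}^2,\qquad \mathfrak W_{n,\epsilon}\asymp\min\{1,\rho(1)\}.$$

Consequently $\mathfrak R_{n,\epsilon}\asymp\mathfrak S_{n,\epsilon}/L^2$ and $\mathfrak R_{n,\epsilon}^{1/2}\le CL^{-(\gamma+d)/(2\gamma+d)}\,\mathfrak W_{n,\epsilon}$.

**Theorem 3 (Exponent under a rough design).** Fix $0<\epsilon\le1/4$ and put

$$\sigma=\min\{\alpha,1\}+\min\{\beta,1\},\qquad \theta=\min\Big\{\frac{\gamma}{2\gamma+d},\ \frac{\alpha+\beta+\sigma}{d+\sigma(2+d/\gamma)}\Big\}.$$

For every $\omega>0$ and all sufficiently large $n$,

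$$n^{-2\theta-\omega}\le\mathfrak R^{\rm rough}_{n,\epsilon}\le C_\epsilon\, n^{-2\theta}.$$

This rate is polynomially slower than that of Theorem 1 exactly when $\max\{\alpha,\beta\}>1$ and $\alpha+\beta<d\gamma/(2\gamma+d)$.

## 5 An attaining estimator

Let $K_s$ be the kernel of the orthogonal projection in $L^2(dx)$ onto piecewise polynomials on the dyadic cubes of side $s$. The degree is zero if $\nu=0$, and $\lceil\alpha+\beta+\nu\rceil$ otherwise.

Let $\phi\in\mathbb R^p$ list the monomials of degree less than $\gamma$. Fix $\xi_1,\dots,\xi_p\in[0,1)^d$ such that the vectors $\phi(\xi_l)$ are linearly independent. Let $S_l$ be the dyadic cube of small side $\eta$ containing $\xi_l$. For a dyadic cube $Q$, write $\phi_Q$ and $S_l(Q)$ for these objects rescaled to $Q$. Kernels are functions of two observations $o=(x,a,y)$ and $o'=(x',a',y')$.

**Algorithm 1 (Multilevel matched-pair estimator).** The tuning constants are $\eta,C_0,\kappa,N_0$ and an integer $A_0$. If $n\epsilon<N_0$, return $1/2$. Otherwise proceed as follows.

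1. *Scales.* Form four disjoint subsamples $I_1,\dots,I_4$ of size $n_0=\lfloor n/4\rfloor$. Put $\rho=\rho(L)$. Let $h$ and $r$ be the largest powers of two not exceeding $\rho^{1/\gamma}$ and $\bar r(\rho)$. Set $k=\lceil\kappa L\rceil$ and $J=A_0k$.

2. *Pairs.* For $0\le j\le J$ and each dyadic cube $Q$ of side $2^{-j}h$, define
$$H_{Q,l}(o,o')=1_{S_l(Q)}(x)\,K_{2^{-j}r}(x,x')\,a(1-a').$$
Let $\widetilde{\mathbb E}$ average a kernel over $I_1\times I_2$. Let $\widetilde\Gamma_Q$ be the matrix with rows $\widetilde{\mathbb E}[H_{Q,l}\,\phi_Q(x)^\top]$. For $u\in Q$ put
$$W_{j,u}=\phi_Q(u)^\top\widetilde\Gamma_Q^{-1}(H_{Q,l})_{l\le p},$$
taking the inverse of a singular matrix to be zero.

3. *Pilot and increments.* Set $\widetilde\tau(u)=\widetilde{\mathbb E}[W_{0,u}(y-y')]$ and
$$T_{j,u}=W_{j,u}\{y-y'-\widetilde\tau(x)\},\qquad \Delta_{j,u}=\frac{T_{j,u}-T_{j-1,u}}{C_0\rho},\qquad T_{-1,u}=0 .$$

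4. *Polynomial correction.* For $i\in I_4$, let $\sum_{m\le k}c_{im}s^m$ be the best uniform approximation of degree $k$ on $[-1,1]$ to
$$g_i(s)=\frac{\{\widetilde\tau(X_i)+C_0\rho s\}_+-\widetilde\tau(X_i)_+}{C_0\rho}-A_is .$$
Keep only the monomials of total level at most $J$:
$$\Phi_i=\sum_{m=0}^kc_{im}\sum_{j_1+\dots+j_m\le J}\Delta_{j_1,X_i}\otimes\dots\otimes\Delta_{j_m,X_i}.$$
Let $\mathbb U$ average each product kernel over the ordered $2m$-tuples of distinct units in $I_3$.

5. *Output.* Let $\widehat V$ be the projection onto $[0,1]$ of
$$\frac1{n_0}\sum_{i\in I_4}\big\{Y_i+\widetilde\tau(X_i)_+-A_i\widetilde\tau(X_i)+C_0\rho\,\mathbb U\Phi_i\big\}.$$

The pilot locates $\tau$ within a constant multiple of $\rho$, so the polynomial has error of order $\rho/k$. The finer levels remove smoothing and confounding bias. The limit on total level keeps their variance cost at $e^{O(k)}$, which averaging over $h^{-d}$ cubes absorbs.

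**Theorem 4 (Risk of the estimator).** There are tuning constants depending only on $(d,\alpha,\beta,\gamma,B)$ such that, for all $n\ge1$ and $0<\epsilon\le1/4$,

$$\sup_{P\in\mathcal D_\epsilon}\mathbb E(\widehat V-\Psi)^2\le C\min\{1,\rho(L)/L\}^2 .$$

## 6 Discussion and open questions

At fixed overlap and without a margin condition, the scalar value has the same minimax exponent as the whole effect function, under both design classes. Over $\mathcal D_\epsilon$, averaging gains exactly one logarithm relative to sup-norm estimation.

The rate also shows how overlap and smoothness interact. Confounding has no cost in order when $b(n^{-1/d})\le\rho_1$. Both sides depend on $\epsilon$, so weak overlap cannot in general be summarized by replacing $n$ with $n\epsilon$.

### 6.1 Limitations and future work

The estimator uses the smoothness indices, the radius $B$, and the overlap floor. We do not address adaptation or running time. Theorem 3 is restricted to fixed overlap and leaves a subpolynomial factor undetermined. Design smoothness strictly between $0$ and $\nu$ remains open. So does the effect of a margin condition in the two confounded regimes.

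# Appendices

Put $N=n\epsilon$. Except where stated, we assume $N\ge N_0$, with $N_0$ sufficiently large. For $\ell\in\{1,L\}$, take $\rho=\rho(\ell)$, define $h$ and $r$ from $\rho$ as in Algorithm 1, and put $v=(n^2\epsilon h^dr^d)^{-1}$. Equation (2) and the inequality $n^2\epsilon\ge N$ give

$$h^\gamma\asymp\rho,\quad b(r)\le\rho,\quad nr^d\le1,\quad v\asymp\rho^2/\ell,\quad N^{-\gamma/(2\gamma+d)}\le\rho\le N^{-c}.\tag{3}$$

In particular $\log(1/h)\asymp L$ and $r/h\le Cn^{-c}$. For a kernel $G$, the expectation $\mathbb EG$ is over two fresh independent observations.

## A Upper-bound ingredients

### A.1 Matched pairs

**Lemma 1 (Mass and confounding bias).** Let $P\in\mathcal D_\epsilon$. Let $s\le r$ be a power of two, and let $S$ be a union of dyadic $s$-cubes. Put $H=1_S(x)K_s(x,x')a(1-a')$ and $m=\mathbb EH$. Then

$$m\ge c\epsilon\operatorname{vol}(S),\qquad \mathbb E|H|\le Cm,\qquad |\mathbb E[H\{Y-Y'-\tau(X)\}]|\le Cb(s)m .$$

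*Proof.* It suffices to treat a single $s$-cube $S$. Let $\Pi$ be the projection and let $\Pi^\perp=I-\Pi$. Since $|K_s|\le Cs^{-d}$, both are bounded on $L^\infty(S)$. Put

$$w=\min\Big\{\int_S\pi,\int_S(1-\pi)\Big\}\ge\epsilon s^d .$$

1. *Mass.* We have $\mathbb E|H|\le Cs^{-d}\int_S\pi\int_S(1-\pi)\le Cw$. The mass $m=\langle f\pi,\Pi(f(1-\pi))\rangle$ is symmetric in $\pi$ and $1-\pi$, so suppose $w=\int_S\pi$. Then $f(1-\pi)$ has average at least $1/(2B)$.

   If $\nu=0$, its projection equals that average. If $\nu>0$, its oscillation on $S$ is $O(s^c)$, so its projection is at least $1/(4B)$. In both cases $m\ge w/(4B^2)$.

2. *Bias identity.* Primes denote evaluation at $x'$. The bias is
$$\mathcal B=\iint K_s\,ff'\pi(1-\pi')(\mu_0-\mu_0').$$
The part containing $\pi\pi'$ vanishes by antisymmetry. The remaining integral is unchanged when constants are subtracted from $\pi$ and $\mu_0$. For any such shifts $\pi_*$ and $\mu_*$,
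$$\mathcal B=\langle\Pi^\perp(f\pi_*),\Pi^\perp(f\mu_*)\rangle-\langle\Pi^\perp(f\pi_*\mu_*),\Pi^\perp f\rangle.\tag{4}$$

3. *Using both smoothness assumptions.* Center $\pi$ and $\mu_0$ at their values at one point of $S$. In sup norm,
$$\Pi^\perp f=O(s^\nu),\quad \Pi^\perp(f\pi_*)=O(s^\alpha),\quad\Pi^\perp(f\mu_*)=O(s^\beta),\quad\Pi^\perp(f\pi_*\mu_*)=O(s^{\alpha+\beta-\nu}).$$
For $\nu=0$, these are the sizes of the functions themselves.

   For $\nu>0$, replace each factor by its Taylor polynomial. The projection reproduces the products of these polynomials. The factors $f,\pi_*,\mu_*$ have sizes $1,s^{\alpha\wedge1},s^{\beta\wedge1}$ and remainders $s^\nu,s^\alpha,s^\beta$. The bounds follow because $\nu+(\alpha\wedge1)\ge\alpha$ and $\nu+(\beta\wedge1)\ge\beta$.

   Hence $|\mathcal B|\le Cs^{\alpha+\beta+d}\le Cws^{\alpha+\beta}/\epsilon$.

4. *Using outcome smoothness alone.* Keep $\mu_*$, and take $\pi_*=\pi$ or $\pi_*=\pi-1$ so that $\int_S|\pi_*|=w$. The projection in the first slot of each inner product in (4) may be omitted. This gives $|\mathcal B|\le Cw(s^\beta+s^{(\beta\wedge1)+\nu})\le Cws^\beta$. ∎

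### A.2 Concentration and products of pair statistics

Call a kernel $G$ **$v$-regular** if

$$\mathbb E|G|\le1,\qquad\sup_o\mathbb E|G(o,O)|\vee\sup_o\mathbb E|G(O,o)|\le nv,\qquad\|G\|_\infty\le n^2v .$$

This property is preserved by convex combinations, by multiplication with a function bounded by one, and by increasing $v$.

Let $G_1$ be either one-argument conditional mean of $G$. Let $\|G\|_{2,\infty}$ be the largest $L^2(P)$ norm of a section of $G$. Hölder's inequality and the Schur test give

$$\|G_1\|_\infty,\ \|G_1\|_2^2,\ \|G\|_{\rm op}\le nv,\qquad\|G\|_2^2\le n^2v,\qquad\|G\|_{2,\infty}^2\le n^3v^2.\tag{5}$$

**Lemma 2 (Concentration).** Let $G$ be $v$-regular, $q\ge1$, and $q^3v\le1$. Then $|\widetilde{\mathbb E}G-\mathbb EG|\le C\sqrt{qv}$ with probability at least $1-Ce^{-q}$.

*Proof.* Bernstein's inequality bounds the two linear Hoeffding terms by $C(\sqrt{qv}+qv)$. For the doubly centered kernel $\bar G$, Giné, Latała and Zinn [2000, Theorem 3.3] give, with probability at least $1-Ce^{-q}$,

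$$|\widetilde{\mathbb E}\bar G|\le C\Big(\frac{\sqrt q\|\bar G\|_2}{n_0}+\frac{q\|\bar G\|_{\rm op}}{n_0}+\frac{q^{3/2}\|\bar G\|_{2,\infty}}{n_0^{3/2}}+\frac{q^2\|\bar G\|_\infty}{n_0^2}\Big).$$

Centering increases these norms by at most a constant factor. By (5), the right side is at most $C(\sqrt{qv}+q^2v)\le C\sqrt{qv}$. ∎

Now let $\Phi=\sum_m\Phi_{[m]}$ be a sum of bounded kernels, where $\Phi_{[m]}$ has $m\le n_0/2$ arguments. Symmetrize each kernel. Let $P^{m-l}$ integrate out $m-l$ arguments, and define

$$\Phi^{(l)}=\sum_m\binom mlP^{m-l}\Phi_{[m]},\qquad \|\Phi\|_\star^2=\sum_{l\ge0}l!\,(2/n_0)^l\|\Phi^{(l)}\|_2^2 .$$

**Lemma 3 (Variance of product statistics).**

- **(Locality.)** Suppose $\Phi=\sum_Q\Phi_Q$ over disjoint cubes, and each nonconstant kernel of $\Phi_Q$ vanishes unless all its covariates lie in $Q$. Then $\operatorname{Var}(\mathbb U\Phi)\le\sum_Q\|\Phi_Q\|_\star^2$.
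- **(Products.)** If $G^i$ is $v_i$-regular for $i\le m$, then
$$\|G^1\otimes\dots\otimes G^m\|_\star\le\prod_{i\le m}\big\{|\mathbb EG^i|+C(\sqrt{mv_i}+mv_i)\big\}.$$

*Proof.*

1. *Locality.* The Hoeffding decomposition is the orthogonal sum $\mathbb U\Phi=\sum_l\mathbb U[(I-P)^{\otimes l}\Phi^{(l)}]$. The term of order $l\ge1$ has variance at most
$$\binom{n_0}l^{-1}\|\Phi^{(l)}\|_2^2\le l!\,(2/n_0)^l\|\Phi^{(l)}\|_2^2 .$$
For $l\ge1$, the kernels $\Phi_Q^{(l)}$ have disjoint supports, so their squared norms add.

2. *Gaussian representation.* Take a real orthonormal basis $(e_j)$ of $L^2(P)$ and independent standard circular complex Gaussians $Z_j$. Put $Z^M=\sqrt{2/n_0}\sum_{j\le M}Z_je_j$. Integrating all arguments of $\Phi$ against the complex measure $(1+Z^M)P$ gives
$$\sum_l\int\Phi^{(l)}(Z^M)^{\otimes l}\,dP^l.$$
By Wick's formula these terms are orthogonal, and the second absolute moment of their sum increases to $\|\Phi\|_\star^2$ as $M\to\infty$.

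3. *Products.* For $\Phi=G^1\otimes\dots\otimes G^m$, that integral factors into $m$ terms. Term $i$ is $\mathbb EG^i$ plus a linear form and a quadratic form in the $Z_j$. By (5), the linear form has $L^{2m}$ norm at most $C\sqrt{mv_i}$.

   A real orthogonal change of basis writes the quadratic form as $\sum_j\lambda_jZ_j^2$, with $\|\lambda\|_2\le C\sqrt{v_i}$ and $\|\lambda\|_\infty\le Cv_i$. The variables $Z_j^2$ are independent, centered, and subexponential. Bernstein's inequality bounds the $L^{2m}$ norm of their sum by $C(\sqrt{mv_i}+mv_i)$. Hölder's inequality completes the proof. ∎

### A.3 Pilot and multilevel accuracy

Put $\vartheta=2^{-\min\{\beta,\gamma\}}$.

**Lemma 4 (Localization).** For a sufficiently small constant $\eta$, the following hold over $\mathcal D_\epsilon$.

- **(Pilot.)** Use the scales for $\ell\in\{1,L\}$. For each $h$-cube $Q$ and $1\le q\le L^2$, with probability at least $1-Ce^{-q}$,
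$$\sup_Q|\widetilde\tau-\tau|\le C\rho(1+\sqrt{q/\ell}).$$
- **(Levels.)** Let $\ell=L$ and suppose $(2^d/\vartheta)^J\le\rho^{-1/2}$. There is an event $\mathcal G$, determined by $I_1\cup I_2$, with $\Pr(\mathcal G^c)\le1/N$ and the following properties. On $\mathcal G$ we have $\|\widetilde\tau-\tau\|_\infty\le C\rho$. For all $u$ and $j\le J$, the kernel $T_{j,u}/C$ is $4^{jd}v$-regular, and
$$|\mathbb ET_{j,u}-\{\tau(u)-\widetilde\tau(u)\}|\le C\rho\,\vartheta^j.\tag{6}$$

The constants do not depend on $J$.

*Proof.*

1. *Normalization.* Fix a cube $Q$ at level $j$ and put $m_l=\mathbb EH_{Q,l}$. Divide row $l$ of $\widetilde\Gamma_Q$ by $m_l$ to obtain a matrix $\widetilde\Sigma$ with mean $\Sigma$. By Lemma 1, row $l$ of $\Sigma$ is $\phi(\xi_l)^\top+O(\eta)$, with a constant independent of $\eta$. Fix $\eta$ so that $\|\Sigma^{-1}\|\le C$.

   Lemma 1 and $nr^d\le1$ show that $H_{Q,l}/(Cm_l)$ is $4^{jd}v$-regular. Lemma 2 then gives $\|\widetilde\Sigma-\Sigma\|\le C2^{jd}\sqrt{qv}$ with probability at least $1-Ce^{-q}$. By (3), this bound is small in the stated ranges, so $\|\widetilde\Sigma^{-1}\|\le C$.

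2. *Pilot.* Let $\phi_Q^\top\lambda$ be a Taylor polynomial of $\tau$ on an $h$-cube. Then
$$\widetilde\tau(u)-\phi_Q(u)^\top\lambda=\phi_Q(u)^\top\widetilde\Sigma^{-1}\Big(m_l^{-1}\,\widetilde{\mathbb E}\big[H_{Q,l}\{y-y'-\phi_Q(x)^\top\lambda\}\big]\Big)_{l\le p}.$$
Lemmas 1 and 2 bound each entry of the last vector by $C\{h^\gamma+b(r)+\sqrt{qv}\}$. This proves the first claim.

3. *Levels.* There are at most $e^{CL}$ cubes at all levels together. Take $q=C'L$ and apply a union bound to define $\mathcal G$. On this event, $\|\widetilde\tau-\tau\|_\infty\le C\rho$ and
$$\|\widetilde\Sigma^{-1}\Sigma-I\|\le C2^{jd}\rho\le C\vartheta^j .$$
The kernel $W_{j,u}$ is a bounded combination of the kernels $H_{Q,l}/m_l$, which gives regularity.

   On a level-$j$ cube the pilot is a polynomial. Thus $\tau-\widetilde\tau=\phi_Q^\top\lambda+O(\rho\vartheta^j)$ for some $\lambda$ with $|\lambda|\le C\rho$. Also $b(2^{-j}r)\le\rho\vartheta^j$. Lemma 1 gives
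$$\mathbb ET_{j,u}=\phi_Q(u)^\top\widetilde\Sigma^{-1}\{\Sigma\lambda+O(\rho\vartheta^j)\},$$
and (6) follows. ∎

## B Analytic families of nuisance priors

### B.1 Definition and a cluster bound

Fix a smooth function $\psi\ge0$ with compact support in $(0,1)^d$ and maximum one. Let $\psi_Q$ be its rescaling to a dyadic $h$-cube $Q$.

**Definition 3 (Analytic family).** An analytic family of amplitude $\delta$ for a class $\mathcal D$ assigns a prior on functions $(\bar f,\pi,\mu_0)$ on $Q$ to each $h$-cube $Q$ and each $t\in[-1,1]$. Outcomes are binary and $\tau=t\delta\psi_Q^2$. We require three properties.

- **(Admissibility.)** We have $1/2\le\bar f\le5/4$. Draws on the different cubes, at arbitrary values $t_Q$, combine into a law in $\mathcal D$ with density $\bar f/\int\bar f$.
- **(Common design.)** The law of $(\bar f,\pi)$ does not depend on $t$.
- **(Polynomial likelihood.)** Observe units on $Q$ whose covariates form a Poisson process of intensity $4n\bar f$. The mixture law at $t$ has a density $\Lambda_t$ relative to the mixture law at $0$. For each configuration, this density is a polynomial in $t$.

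We write $\Lambda_z$ for that polynomial at complex $z$, and $\mathbb E_0$ for expectation under the mixture at $t=0$.

**Lemma 5 (Cluster bound).** Let points in $Q$ form a Poisson process whose possibly random intensity is at most $5n$. Join points within sup-distance $s$, and call the connected components clusters. Let $\mathcal K_q\subset Q^q$ be the set of connected $q$-tuples. For any nonnegative measurable function $\zeta$ of a finite point set,

$$\mathbb E\prod_{\text{clusters }\mathcal C}\{1+\zeta(\mathcal C)\}\le\exp\Big\{\sum_{q\ge1}\frac{(5n)^q}{q!}\int_{\mathcal K_q}\zeta\Big\},\qquad\frac{\operatorname{vol}\mathcal K_q}{q!}\le e^qh^d(2s)^{d(q-1)} .$$

*Proof.* Expand the product, and enlarge the resulting sum to all families of disjoint connected subsets. The $q$th factorial moment density of the process is at most $(5n)^q$. Families with $j$ members therefore contribute at most the $j$th power of the exponent divided by $j!$. For the volume bound, sum over the $q^{q-2}$ spanning trees on $q$ labeled points. ∎

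### B.2 Uniform design

**Lemma 6 (Family for the three regimes).** For $\ell\in\{1,L\}$, there is an analytic family for $\mathcal D_\epsilon$ with $\bar f=1$ and amplitude $\delta\asymp\rho(\ell)$ such that

$$\mathbb E_0|\Lambda_z|^2\le e^{\ell|z|^2}\qquad(|z|\le1).$$

*Proof.* Put $\bar\pi=3\epsilon/2$. We choose a small constant $c_1$, and then a small constant $c_2$.

1. *The case $\bar r(\rho)=n^{-1/d}$.* Here $n\epsilon h^d\rho^2\le\ell$. Take $\pi=\bar\pi$, $\mu_0=1/2$, and $\delta=c_2\rho$. The laws are admissible, and
$$\Lambda_z=\prod_i\{1+z\delta A_i(4Y_i-2)\psi_Q(X_i)^2\}.$$
The Poisson generating function gives $\mathbb E_0|\Lambda_z|^2\le\exp(Cn\epsilon h^d\delta^2|z|^2)$, as required. In the remaining case $b(r)\asymp\rho$, which we assume from now on.

2. *Correlated nuisance functions.* Fix a smooth $\chi\ge0$, supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)^2=1$. Put $s=c_1r$. Draw independent pairs of signs $(\lambda_j,\lambda_j')$ with probabilities $(1-t\lambda_j\lambda_j')/4$. Define
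$$F=\psi_Q\sum_j\lambda_j\chi(\cdot/s-j),\qquad F'=\psi_Q\sum_j\lambda'_j\chi(\cdot/s-j).$$
Neither marginal law depends on $t$, and $\mathbb E[FF']=-t\psi_Q^2$. Set
$$\delta_1=c_2\min\{1,s^\alpha/\epsilon\},\qquad\delta_2=c_2s^\beta,\qquad\delta=\frac{\delta_1\delta_2}{1-\bar\pi}\asymp\rho,$$
$$\pi=\bar\pi(1+\delta_1F),\qquad\mu_0=\tfrac12+\delta_2F'-\bar\pi\tau .$$
The perturbations vanish near the boundary of $Q$, and derivatives of $F$ and $F'$ of order $j$ are $O(s^{-j})$. Hence $\|\pi-\bar\pi\|_{(\alpha)}$, $\|\mu_0-\frac12\|_{(\beta)}$, and $\|\tau\|_{(\gamma)}$ are $O(c_2)$. The bound for $\mu_0$ uses $\delta\le2c_2h^\beta$. Also $\epsilon\le\pi\le2\epsilon$, so the family is admissible.

3. *One observation carries no information.* Put $U=(A-\bar\pi)/(1-\bar\pi)$ and $V=4Y-2$. Take independent Bernoulli$(\bar\pi)$ and Bernoulli$(1/2)$ variables as the reference law for $(A,Y)$. The likelihood of one unit is
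$$(1+\delta_1UF)\,\big\{1+V(\delta_2F'+t\delta_1\delta_2U\psi_Q^2)\big\}.\tag{7}$$
Its average over the signs is exactly one.

4. *Clusters.* Join points within distance $2s$. Different clusters involve different signs, so the mixture likelihood factors over clusters. For a cluster of $q$ points, expand the product of the first factors in (7) as $\sum_Su_S\prod_{j\in S}\lambda_j$. Expand the product of the second factors as $\sum_Sw_S(t)\prod_{j\in S}\lambda'_j$. The cluster likelihood is the polynomial
$$p(z)=\sum_S(-z)^{|S|}u_Sw_S(z).$$
The sum of absolute coefficients in such an expansion is a submultiplicative norm. For $|z|\le1$, each factor in (7) is within $1/2$ of one in this norm. Put $U_*=\sum_i|U_i|$. Telescoping the products gives $|u_\emptyset|\le2^q$ and
$$\sum_{S\ne\emptyset}|u_S|\le C^q\delta_1U_*,\qquad\sum_{S\ne\emptyset}|w_S(z)|\le C^q\delta_2,\qquad|w_\emptyset(z)-w_\emptyset(0)|\le C^q\delta_1\delta_2U_* .$$
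Here $C$ depends only on $d$. These bounds and the Schwarz lemma give $|p(z)-p(0)|\le C^q\delta U_*|z|$.

5. *Summation.* We have $p(0)\ge4^{-q}$. Under the reference law, $\mathbb EU_*^2\le3q^2\epsilon$ and $\mathbb Ep(z)=1$. The last identity holds for $z\in[-1,1]$ and hence for all $z$. Therefore
$$\mathbb E\frac{|p(z)|^2}{p(0)}=1+\mathbb E\frac{|p(z)-p(0)|^2}{p(0)}\le1+C^q\epsilon\delta^2|z|^2\,1\{q\ge2\}.$$
Apply Lemma 5. Since $ns^d\le c_1^d$, a small $c_1$ makes the series geometric, with leading term $q=2$. Thus
$$\log\mathbb E_0|\Lambda_z|^2\le Cn^2\epsilon h^ds^d\delta^2|z|^2\le Cc_2^4\ell|z|^2 .$$
Taking $c_2$ small completes the proof. ∎

### B.3 Rough design

For Theorem 3, put $\upsilon=\{1-\theta(2+d/\gamma)\}/d\ge0$. In place of the scales (3), choose powers of two

$$h\asymp n^{-\theta/\gamma},\qquad u=2^{-K}\asymp n^{-\upsilon},\qquad\text{so that}\quad nh^du^d\asymp n^{2\theta}.\tag{8}$$

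The definition of $\theta$ gives $(\alpha+\beta)/d+\sigma\upsilon\ge\theta$, with equality when $\upsilon>0$.

**Lemma 7 (Family with a random design).** Suppose $\upsilon>0$ and fix $\omega>0$. For all large $n$, there is an analytic family for $\mathcal D_{1/4}^{\rm rough}$ with amplitude $\delta\asymp n^{-\theta-\omega(1+(\alpha+\beta)/d)}$ and $\sup_{|z|\le1}\mathbb E_0|\Lambda_z|^2\le2$.

*Proof.* Constants may depend on $\omega$, and $\operatorname{pl}(n)$ denotes a bound of the form $C(\log n)^C$. Fix an integer $M>1+1/\omega$ and put $T=\lceil\log_2n\rceil$. Choose a power of two $R\asymp n^{-(1+\omega)/d}$, and set $\delta=n^{-\omega}R^{\alpha+\beta}u^\sigma$. Note that $R/h\to0$.

1. *Parametrization.* Put $U=2A-1$ and $V=2Y-1$. Relative to Lebesgue measure and two fair signs, we use the intensity
$$4n\,g(x,U)\{1+V(m(x)+U\tau(x))\}.$$
Thus $\bar f$ is the average of $g$ over $U$, the treatment odds are $g(x,1)/g(x,-1)$, and $\mu_0=(1+m-\tau)/2$.

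   A block is a dyadic $R$-cube $D$ meeting the support of $\psi_Q$. Let $D^+\subset Q$ be the concentric cube of side $3R$. Let $\chi_D$ be a rescaled smooth bump supported in $D^+$ and equal to one on $D$. Each block will cancel the term $U_i\tau(x_i)$ at its own observations.

2. *A cutoff for near collisions.* Let $x=(x_1,\dots,x_q)\in(D^+)^q$ with $q\le M$, and let $y_i$ be $x_i$ rescaled to the unit cube. Take smooth even functions $\varphi_j=\varphi_0(2^j\cdot)\ge0$, supported where $|y|\asymp2^{-j}$, with $\sum_{j\ge0}\varphi_j(y)=1$ for $0<|y|\le\sqrt d$. Define
$$\Omega(x)=\sum_{(k_{ij})}\prod_{i<j}\varphi_{k_{ij}}(y_i-y_j).$$
The sum is over symmetric arrays of nonnegative integers with $\sum_{j\ne i}k_{ij}\le K$ for every $i$.

   Then $0\le\Omega\le1$. If $\Omega>0$, all distances $|y_i-y_j|$ are at least $cu$. If $\Omega<1$, then $\prod_{j\ne i}|y_i-y_j|\le Cu$ for some $i$. Splitting these distances into dyadic shells shows that this last event has volume at most $\operatorname{pl}(n)u^d$ in the rescaled coordinates.

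3. *Interpolation.* For $s\in\{\alpha,\beta\}$, we construct a finitely supported measure $\varpi_s$ of bounded mass on functions $w$ supported in $D^+$ with $\|w\|_{(s)}\le1$. We also construct coefficients $c_i^s$, equivariant under relabeling of the points, such that
$$\int c_i^s(x;w)\,w(x_j)\,\varpi_s(dw)=1\{i=j\}\qquad\text{if }x_i\in D\text{ and }\Omega(x)>0.\tag{9}$$

   If $s>1$, use counting measure on the functions $cR^s\chi_D$ times a monomial in $y$ of degree less than $M$. Let $c_i^s$ be $(cR^s)^{-1}$ times the corresponding coefficient of
$$\prod_{j\ne i}\frac{\langle y-y_j,\,y_i-y_j\rangle}{|y_i-y_j|^2}.$$

   If $s\le1$, use the law of
$$w=c(uR)^s\chi_D\sum_j\lambda_j\chi\big(\cdot/(c'uR)-j\big)$$
with independent fair signs. Take $c'$ so small that no bump covers two of the points when $\Omega>0$. Put $c_i^s=w(x_i)/\{c(uR)^s\}^2$.

4. *Separation of variables.* For $1\le k\le q$, define the following symmetric function of $x$:
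$$G(x;w,w')=\frac{\Omega(x)}{k!}\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{l\le k}\big\{-\delta(\psi_Q^21_D)(x_{i_l})\,c^\alpha_{i_l}(x;w_l)\,c^\beta_{i_l}(x;w'_l)\big\}.$$
We claim that $G$ is a countable combination of products $\prod_{l\le q}e_l(x_l)$ of real functions with $|e_l|\le1$. The total absolute weight is at most
$$\operatorname{pl}(n)\,(\delta R^{-\alpha-\beta}u^{-\sigma})^k\le\operatorname{pl}(n)\,n^{-\omega}.\tag{10}$$

   To see this, fix one of the $\operatorname{pl}(n)$ terms of $\Omega$ and expand the polynomial coefficients. A pair $(i,j)$ enters through $\varphi_{k_{ij}}(y)$ times some number $e$ of coordinates of $y/|y|^2$, where $y=y_i-y_j$. This function is $2^{ek_{ij}}$ times a dilate of a fixed smooth compactly supported function. The Fourier coefficients of that dilate on a fixed torus have bounded $\ell^1$ norm, and each Fourier mode separates the two variables.

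   All other factors depend on a single point. A coefficient with $s>1$ thus costs at most $CR^{-s}2^{\sum_jk_{ij}}\le CR^{-s}/u$. A coefficient with $s\le1$ costs at most $C(uR)^{-s}$. This proves (10).

5. *A signed measure that cancels the effect.* For each product in Step 4, consider the pair $(g,m)$ equal to $(1,0)$ outside $D^+$ and given on $D^+$ by
$$g=\Big(s_0+\sum_{l\le q}s_le_l\Big)\prod_{l\le k}(1+s_l'Uw_l),\qquad m=\sum_{l\le k}s''_lw'_l .$$
Call the pair elementary if $|s_0-1|$ and the absolute values of all other parameters are at most $c/T$.

   Consider $q'\le M$ observations in $D^+$ and a subset $I$ of them. The quantity $\prod_ig(x_i,U_i)\prod_{i\in I}m(x_i)$ is a polynomial of degree at most $M$ in each parameter. The coefficient of $s_0^0\prod_ls_l\prod_ls'_l\prod_ls_l''$ vanishes unless $q'=q$ and $|I|=k$. In that case it equals
$$\operatorname{per}[e_l(x_i)]\ \prod_{l\le k}\Big\{\sum_iU_iw_l(x_i)\Big\}\ \operatorname{per}[w'_l(x_i)]_{i\in I},$$
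where $\operatorname{per}$ denotes the permanent.

   Interpolation on an equally spaced product grid extracts this coefficient from elementary pairs, with total absolute weight $\operatorname{pl}(n)$. Sum these grid measures with the weights of Step 4 divided by $q!$. By symmetry of $G$, this replaces the first permanent by $G$. Integrate against $\varpi_\alpha^{\otimes k}\otimes\varpi_\beta^{\otimes k}$ and sum over $q$. Call the resulting discrete signed measure $\Xi^{(k)}$, and put $\Xi_z=\sum_{k=1}^Mz^k\Xi^{(k)}$.

   By (9), for at most $M$ observations in $D^+$ and nonempty $I$,
$$\int\prod_ig(x_i,U_i)\prod_{i\in I}m(x_i)\,d\Xi_z=\Omega(x)\prod_{i\in I}\{-U_iz\delta(\psi_Q^21_D)(x_i)\}.\tag{11}$$
The $g$-marginal of $\Xi_z$ is zero, because the grid weights in $s''$ sum to zero. By (10), $\sum_k\|\Xi^{(k)}\|\le1/2$ for large $n$.

6. *Probability priors.* Combine pairs by $(g,m)(g',m')=(gg',m+m')$, and let $*$ be the induced convolution of measures. Choose a probability measure $\varpi$ on elementary pairs with $\sum_k|\Xi^{(k)}|\le\varpi/2$. Take probabilities $p_j\propto2^{-j}$ for $0\le j\le T$, and define
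$$\Pi_z=\sum_{j\le T}p_j\varpi^{*j}+\sum_{j<T}p_j\,\varpi^{*j}*\Xi_z .$$
For $|z|\le1$, the second sum is dominated in absolute value by the first. Hence $|\Pi_z|\le2\Pi_0$, and $\Pi_t$ is a probability measure for $t\in[-1,1]$. Its $g$-marginal does not depend on $t$. Moreover,
$$\|\Pi_z-\Pi_0-\Pi_0*\Xi_z\|\le2^{-T}.\tag{12}$$

   Take the product of these priors over blocks and combine the draws. Each point is affected by $O(T)$ elementary pairs. For small $c$, the function $g$ is therefore uniformly close to one, the log odds have small $\|\cdot\|_{(\alpha)}$ norm, and $m$ has small $\|\cdot\|_{(\beta)}$ norm. Also $\delta h^{-\gamma}\to0$ and $\delta h^{-\beta}\to0$. The laws are admissible.

   Finally, reweight the prior on $Q$ by $\exp(4n\int_Q\bar f)$ and normalize. This cancels the exponential factor in the Poisson likelihood. The normalizer and the law of $g$ still do not depend on $t$.

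7. *Likelihood bound.* Join points within distance $3R$. Up to a constant independent of $t$, the mixture likelihood is the product over clusters of the polynomials
$$p_{\mathcal C}(z)=\int\prod_{i\in\mathcal C}g(x_i,U_i)\big\{1+V_i\big(m(x_i)+U_iz\delta\psi_Q(x_i)^2\big)\big\}\prod_Dd\Pi_z .$$
The sum of $p_{\mathcal C}(z)$ over the $V_i$ does not depend on $z$. Given the covariates and treatments, the ratios $p_{\mathcal C}(z)/p_{\mathcal C}(0)$ are therefore independent under $\mathbb E_0$, with mean one. Each has modulus at most $C^{|\mathcal C|}$.

   Suppose $|\mathcal C|\le M$. By (12), we may replace each $\Pi_z$ by $\Pi_0+\Pi_0*\Xi_z$ at a cost $O(2^{-T})$. The integrand is affine in each $m(x_i)$. By (11), a block then acts as a convex combination of two operations. With weight $\Omega$, it removes the effect term at all points of $D$. With weight $1-\Omega$, it leaves those terms unchanged. Hence
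$$|p_{\mathcal C}(z)/p_{\mathcal C}(0)-1|\le C\delta\,1\{\Omega<1\text{ for some block}\}+C2^{-T}.$$
Step 2 and Lemma 5 now give
$$\log\mathbb E_0|\Lambda_z|^2\le Cnh^d\big\{\operatorname{pl}(n)\,\delta^2u^d+4^{-T}+(nR^d)^M\big\}.$$
The last term accounts for clusters with more than $M$ points. The right side tends to zero by (8) and the choices of $T$ and $M$. ∎

## C Statistical lower bound and verification scope

**Theorem 5 (Lower bound from an analytic family).** Suppose a class has an analytic family of amplitude $\delta$ satisfying

- **(Likelihood.)** $\sup_{|z|\le1}\mathbb E_0|\Lambda_z|^2\le e^L$;
- **(Cubes.)** $\log(1/h)\asymp L$;
- **(Amplitude.)** $\delta\ge e^{cL}n^{-1/2}$.

For all sufficiently large $L$, the minimax squared-error risk for $\Psi$ over that class is at least $c'(\delta/L)^2$. The threshold on $L$ and the constant $c'$ depend only on $d$, $\psi$, and the constants in these conditions.

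*Proof.*

1. *Scalar priors.* For every even $k\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1/2,1/2]$ with equal moments through degree $k$ and $\int|t|\,d(\nu_1-\nu_0)\ge c/k$. This is Lemma 1 of Cai and Low [2011], combined with Bernstein's bound for approximating $|t|$ and rescaled. Under hypothesis $\iota\in\{0,1\}$, draw the $t_Q$ independently from $\nu_\iota$. Then draw independently from the family on each cube.

2. *Indistinguishability.* Write $\Lambda_z=\sum_jz^j\Lambda^{[j]}$. Parseval's identity on the unit circle gives $\sum_j\mathbb E_0|\Lambda^{[j]}|^2\le e^L$. The two mixtures on one cube are thus within total variation
$$\sum_{j>k}2^{-j}e^{L/2}=2^{-k}e^{L/2}.$$
Choose $k\asymp L$ with $h^{-d}2^{-k}e^{L/2}\le1/4$. The two full Poisson experiments are then within total variation $1/4$.

3. *Separation.* By (1),
$$\Psi-\mathbb EY=\frac{\delta\sum_Q\int_Q\psi_Q^2\,\bar f\,\{(t_Q)_+-\pi t_Q\}}{\sum_Q\int_Q\bar f}.$$
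The numerator and denominator are sums of $h^{-d}$ independent terms, of sizes $O(\delta h^d)$ and $O(h^d)$. The denominator is at least $1/2$. Under each hypothesis, the ratio is therefore within $C\delta h^{d/2}$ in $L^2$ of the ratio of the means.

   The pair $(\bar f,\pi)$ is independent of $t_Q$, and the two scalar priors have the same mean. Hence the two ratios of means differ by at least $c\delta/k$.

4. *Fixed sample size.* The Poisson sample has at least $n$ units with probability $1-O(1/n)$. On that event, select $n$ of them at random. Given the functions, they are an independent sample from the normalized law. Apply any estimator of $\Psi$ to them and subtract their mean outcome.

   Both $n^{-1/2}$ and $\delta h^{d/2}$ are $o(\delta/L)$. If the estimator's worst-case risk were below a sufficiently small multiple of $(\delta/L)^2$, Chebyshev's inequality would give a test with error at most $1/4$ under each hypothesis. This contradicts Step 2. ∎

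**Verification scope.** The proofs have not been machine-checked. Beyond textbook results, their external inputs are the inequality of Giné, Latała and Zinn in Lemma 2 and the scalar priors in Step 1 above.

## D Proofs of the main results

*Proof of Proposition 1.* We have $\mathbb EY=\mathbb E\{\mu_0(X)+A\tau(X)\}$ and $\max\{\mu_0,\mu_1\}=\mu_0+\tau_+$, which gives (1). For a completion, draw $A$, $Y(0)$, and $Y(1)$ independently given $X$, using the observed conditional laws, and put $Y=Y(A)$. In any completion, consistency, exchangeability, and overlap give $\mathbb E[Y(a)\mid X]=\mu_a(X)$. ∎

*Proof of Theorem 4.* If $N<N_0$, the stated rate is bounded below by a positive constant, so the midpoint suffices. Assume $N\ge N_0$.

1. *Calibration.* Take $\eta$ from Lemma 4. Choose $A_0$ with
$$\frac{3\vartheta^{A_0/2}}{1-\sqrt\vartheta}\le\frac14 .$$
By (3), the condition on $J$ in Lemma 4 holds when $\kappa$ is small. Work on $\mathcal G$, and condition on $I_1$, $I_2$, and $I_4$.

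   Fix $i\in I_4$ and write $e_j=\mathbb E\Delta_{j,X_i}$. By Lemma 4, a large constant $C_0$ ensures that
$$|e_j|\le\vartheta^j,\qquad\Big|\sum_{j\le J}e_j\Big|\le1,\qquad\rho\Delta_{j,X_i}\text{ is }4^{jd}v\text{-regular}.$$

2. *Bias.* The function $g_i$ is 1-Lipschitz and vanishes at zero. By Jackson's theorem, its best approximation has error at most $C/k$. That polynomial is bounded by 2 on $[-1,1]$. Bernstein's ellipse inequality bounds it by $2(1+\sqrt2)^k$ on the unit disk, so $|c_{im}|\le2\cdot3^k$.

   The conditional mean of $\mathbb U\Phi_i$ is the polynomial evaluated at $\sum_{j\le J}e_j$, less the monomials of total level above $J$. The omitted monomials contribute at most
$$\sum_{m\le k}2\cdot3^k\,\vartheta^{J/2}(1-\sqrt\vartheta)^{-m}\le2(k+1)4^{-k}.$$
By (6), $C_0\rho\sum_{j\le J}e_j$ is within $C\rho4^{-k}$ of $\tau(X_i)-\widetilde\tau(X_i)$. The conditional mean of summand $i$ in the output is therefore within $C\rho/k$ of
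$$Y_i+\tau(X_i)_+-A_i\tau(X_i).$$

3. *Variance.* We may assume $k\le L$, so that $kv\le C\rho^2$. Lemma 3 bounds the $\star$-norm of a retained product by
$$\prod_{l\le m}C4^{j_ld}\le C^m4^{Jd}.$$
For each $m$ there are at most $2^{J+k}$ such products. Thus $\|\Phi_i\|_\star\le C_1^k$, where $C_1$ does not depend on $\kappa$.

   All nonconstant kernels in $\Phi_i$ are supported in the $h$-cube containing $X_i$. Let $\widehat p_Q$ be the fraction of $I_4$ in $Q$. By the locality part of Lemma 3, the conditional variance of the unprojected output is at most $C\rho^2C_1^{2k}\sum_Q\widehat p_Q^2$. Moreover,
$$\mathbb E\sum_Q\widehat p_Q^2\le Bh^d+1/n_0\le Ch^d .$$
Since $\log(1/h)\asymp L$, a small $\kappa$ and a large $N_0$ give $C_1^{2k}h^d\le L^{-2}$.

4. *Assembly.* By (1), the average of $Y_i+\tau(X_i)_+-A_i\tau(X_i)$ over $I_4$ has mean $\Psi$ and variance $O(1/n)$. Projection onto $[0,1]$ does not increase the loss, and the loss outside $\mathcal G$ is at most one. Hence
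$$\mathbb E(\widehat V-\Psi)^2\le C(\rho/L)^2+C/N\le C(\rho/L)^2,$$
where the last step uses (3). ∎

*Proof of Theorem 1.* The upper bound is Theorem 4. For large $N$, apply Theorem 5 to the family of Lemma 6 with $\ell=L$. Its conditions follow from (3).

For $N\le N_0$, take $f=1$, $\pi=\epsilon$, $\mu_0=1/2$, and the two constant effects $\tau=\pm c/\sqrt{N_0}$. For small $c$, the two sample laws have Kullback–Leibler divergence at most $1/8$. Their values differ by $c/\sqrt{N_0}$, so the risk is bounded below by a positive constant. ∎

*Proof of Theorem 2.* For bounded $N$, the preceding two laws give constant lower bounds for both risks, and constant procedures give the upper bounds. Assume that $N$ is large.

1. *Upper bounds.* Clip the pilot to $[-1,1]$. With $\ell=L$, Lemma 4 bounds its squared sup-norm risk by $C\rho(L)^2+4/N\le C\rho(L)^2$.

   With $\ell=1$, integrate the tail bound of Lemma 4. The expected absolute error at each point is at most $C\rho(1)+Ce^{-L^2}\le C\rho(1)$. The regret of the rule $1\{\widetilde\tau>0\}$ is at most the integral of this error against $f$.

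2. *Sup-norm lower bound.* Use Lemma 6 with $\ell=L$. Compare $t_Q=0$ on every cube with $t_Q=t_0$ on one uniformly chosen cube and zero elsewhere. The chi-square divergence is at most $h^de^{t_0^2L}$, which tends to zero for a small constant $t_0$. The sup norms of $\tau$ under the two hypotheses are $0$ and $t_0\delta$. The fixed-sample reduction in Theorem 5 gives $\mathfrak S_{n,\epsilon}\ge c\rho(L)^2$.

3. *Regret lower bound.* Use Lemma 6 with $\ell=1$, and draw independent fair values $t_Q=\pm1/4$. The two mixtures on a cube are within total variation $(e^{1/16}-1)^{1/2}<0.3$.

   At each point where $\tau\ne0$, any rule therefore chooses the worse treatment with probability at least $0.35$. This probability remains at least $1/4$ after excluding Poisson samples with fewer than $n$ units. The function $|\tau|$ is not random, so the Bayes regret is at least $\frac14\int|\tau|\ge c\rho(1)$.

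4. *Consequences.* Combine these rates with Theorem 1 and the inequality $\rho(L)\le L^{\gamma/(2\gamma+d)}\rho(1)$. ∎

*Proof of Theorem 3.* Constants may depend on $\epsilon$.

1. *Lower bound.* If $\upsilon=0$, use Theorem 1 and the inclusion $\mathcal D_\epsilon\subset\mathcal D_\epsilon^{\rm rough}$. If $\upsilon>0$, apply Theorem 5 to the family of Lemma 7, with the parameter $\omega$ of that lemma sufficiently small. The amplitude condition holds because $\theta<1/2$.

2. *Local contrasts.* For the upper bound we use the construction of Hou and Li [2026], with a short proof that is uniform in the evaluation point. Take $h$ and $u$ from (8), and a power of two $R\asymp n^{-1/d}$.

   Let $p'$ be the dimension of the polynomials of degree less than $\max\{\alpha,\beta\}$. Fix $p'$ small subcubes of the unit cube such that any choice of one node in each has Lagrange polynomials with bounded coefficients. Call $(x_0,\dots,x_{p'})$ admissible for a set $S$ if two conditions hold. The points $x_1,\dots,x_{p'}$ lie in the corresponding subcubes of one dyadic $R$-cube in $S$, and $x_0$ shares a dyadic $uR$-cube with $x_1$.

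   Let $c_0=1$, and let $-c_i$ be the value at $x_0$ of the $i$th Lagrange polynomial. Write $D[g]=\sum_ic_ig(O_i)$. The weights are bounded, and $c_i=O(u)$ for $i\ge2$. Subtracting Taylor polynomials at $x_1$ gives
$$|D[\pi]|\le CR^\alpha u^{\alpha\wedge1},\qquad|D[\mu_0]|\le CR^\beta u^{\beta\wedge1}.$$
Given the covariates,
$$\mathbb E\{D[A]\,D[Y-A\tau]\}=D[\pi]D[\mu_0]=O(n^{-\theta}),\qquad\mathbb E\,D[A]^2\ge\epsilon/2 .$$

3. *Local fit.* For an $h$-cube $Q$ and each $l\le p$, sum $D[A]D[Y]$ and $D[A]D[A\phi_Q^\top]$ over the tuples admissible for $S_l(Q)$. Take one unit from each of $p'+1$ disjoint subsamples of size of order $n$. Solve the resulting $p$ linear equations for a polynomial $\widetilde\tau$ on $Q$, using zero if the system is singular, and clip it to $[-1,1]$.

   The expected number of tuples has order $nh^du^d\asymp n^{2\theta}$. Given any nonempty part of a tuple, the expected number of admissible completions is $O(1)$. Each sum therefore has variance $O(n^{2\theta})$.

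   Divide row $l$ by the expected sum of $D[A]^2$, which has order $n^{2\theta}$. The mean row is then $\phi(\xi_l)^\top+O(\eta)$. For small $\eta$, Chebyshev's inequality shows that the system has a bounded inverse except with probability $O(n^{-2\theta})$. Inserting a Taylor polynomial of $\tau$, as in Lemma 4, gives
$$\sup_x\mathbb E\{\widetilde\tau(x)-\tau(x)\}^2\le C(h^{2\gamma}+n^{-2\theta})\le Cn^{-2\theta}.$$

4. *Value estimate.* Average $Y+\widetilde\tau(X)_+-A\widetilde\tau(X)$ over a further independent subsample of size of order $n$. By (1) and the Lipschitz property, its risk is at most $C(n^{-2\theta}+n^{-1})\le Cn^{-2\theta}$. ∎
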